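# A Dimension-Free Extrapolation Principle and Convergence of Generalized Iterative Methods with Variable Parameters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For the system $x=Tx+g$ we consider the generalized extrapolated method in which the diagonal parameter matrix may change at every step. The parameters are nonnegative and have a divergent sum in each component. We show that in the classical conditions, $\rho(|T|)<1$ and parameters bounded by some $\bar\omega<2/[1+\rho(|T|)]$, the number $\rho(|T|)$ may be replaced by a number $\nu(T)\le\rho(|T|)$. If $s_1\ge s_2\ge\cdots$ are the singular values of $T$ and $M=\sum_k s_k/k$, then $\nu(T)\le(2/\pi)M+O(s_1\ln(2M/s_1))$, whatever the order of $T$. If the parameters of each component add up to at least one in any $W$ consecutive steps, a similar condition on the first $W$ singular values suffices. In both cases the leading term is best possible for the worst matrix with prescribed singular values. Finally, $\rho(|T|)$ is replaced by $\nu(T)$ in the convergence conditions of the GJ method and of the GAOR method with triangular splittings.

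## 1. INTRODUCTION

In [1] Wang Xinmin generalized the extrapolation principle of Hadjidimos and Yeyios [2] from a scalar parameter to a diagonal matrix $\Omega$. By Theorem 2.1 of [1], the matrix $I-\Omega+\Omega T$ is convergent if

$$\rho(|T|)<1\quad\text{and}\quad 0<\Omega<\frac{2}{1+\rho(|T|)}I .$$

From this principle follow convergence results for the generalized Jacobi (GJ) and generalized accelerated overrelaxation (GAOR) methods with H-matrices.

In this paper the parameter matrix varies from step to step:

$$x^{(m+1)}=(I-\Omega_m+\Omega_mT)x^{(m)}+\Omega_m g,\qquad m=0,1,2,\dots. \tag{1.1}$$

Since $\Omega_m$ may have zero diagonal entries, (1.1) includes the Gauss-Seidel and SOR methods, and relaxation of single components or groups of components in any order.

Chazan and Miranker [3] showed that $\rho(|T|)<1$ is sufficient for relaxation in any order, and that it is necessary if arbitrary delays are also allowed; see [4], and see [5] for randomized and greedy orders. Without delays, weaker conditions are known for symmetric matrices [6, 7]. For a general matrix of order $n$, the spectral norm enters through the inequality $\rho(|T|)\le\sqrt n\,\|T\|$; compare [8]. For one fixed ordering, triangular truncation gives logarithmic estimates, as in Oswald's analysis of SOR [9]. In that setting the role of the norm $\sum_ks_k/k$ is classical and goes back to Macaev [10]. Those estimates concern a single sweep, and do not control an arbitrary sequence $\Omega_m$.

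In Section 2 we show that Macaev's norm governs (1.1) for arbitrary sequences. Let $0\le\Omega_m\le\bar\omega I$ with $1\le\bar\omega<2$, let each diagonal entry have a divergent sum, and put $q=\bar\omega/(2-\bar\omega)$ and $M=\sum_ks_k/k$. Then (1.1) converges if

$$\frac{2q}{\pi}\Big(M+4s_1\ln\frac{M}{s_1}+47s_1\Big)<1 .$$

On the other hand, it fails to converge for some matrix with the same singular values and some such sequence if

$$\frac{2q}{\pi}\,(M-s_1)\ge1 .$$

Thus the critical value of $M$ tends to $\pi/(2q)$ as $s_1\to0$, independently of $n$. The sufficient condition is combined with that of [1] in Theorem 2.1. Theorem 2.2 treats sequences that relax every component within a bounded number of steps, and Theorem 2.3 gives the converses. In Section 3 we apply the principle to the GJ and GAOR methods. The Basic Lemma below is proved in the Appendix.

NOTATION. Matrices are complex and of order $n$, and $\Omega_m=\operatorname{diag}(\omega_1^{(m)},\dots,\omega_n^{(m)})$ is real. We write $|T|=(|t_{ij}|)$, and $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of $T$ are $s_1\ge s_2\ge\cdots$, with $s_k=0$ for $k>n$. For $1\le N\le\infty$ put

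$$M_N(T)=\sum_{k\le N}\frac{s_k}{k},\qquad \varphi_N(T)=\frac2\pi\Big(M_N(T)+4s_1\ln\frac{M_N(T)}{s_1}+47s_1\Big),$$

with $\varphi_N(0)=0$. The last expression increases with each of $M_N$ and $s_1$ in the range $0<s_1\le M_N$. Let $H_r=\sum_{k\le r}1/k$ and $a_+=\max(a,0)$.

For a scalar sequence $u=(u_0,\dots,u_N)$ and $c\ge0$ put

$$V_c(u)=\max\sum_j\big(|u_{b_j}-u_{a_j}|-c\big),\qquad [u]^2=2\int_0^\infty V_c(u)\,dc .$$

The maximum is over all families $a_1<b_1\le a_2<b_2\le\cdots$, including the empty one. For a sequence of vectors, $V_c$ and $[\,\cdot\,]^2$ are summed over the components. We write $[u]_{k,l}$ when only the terms with indices from $k$ to $l$ are used.

BASIC LEMMA. *For every matrix $T$ and every sequence $x=(x_0,\dots,x_N)$ of vectors,*

$$[Tx]\le\varphi_N(T)\,[x]\le\varphi_\infty(T)\,[x].$$

The quantity $V_c$ is the truncated variation studied by Łochowski [11]. The seminorm $[\,\cdot\,]$ is a version of the norm of the interpolation space $(v_1,\ell_\infty)_{1/2,2}$ of Pisier and Xu. The idea that this space is only logarithmically far from Hilbert space comes from their work [12, 13]. The proof also uses Douglas's integral [14] and a change of density of the kind introduced by Lewis [15]. No result of these works is assumed.

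## 2. GENERALIZED EXTRAPOLATION WITH VARIABLE PARAMETERS

Throughout this section we assume that

$$0\le\Omega_m\le\bar\omega I\quad\forall m,\qquad \sum_m\omega_i^{(m)}=\infty\quad\forall i, \tag{2.1}$$

where $1\le\bar\omega<2$, and we put $q=\bar\omega/(2-\bar\omega)$. The scheme (1.1) is said to converge if $I-T$ is nonsingular and $x^{(m)}\to(I-T)^{-1}g$ for all $x^{(0)}$ and $g$.

DEFINITION 2.1. For a matrix $T$ let

$$\nu(T)=\inf\big\{\,\||T_1|\|+\varphi_\infty(T_2)\;:\;Q^{-1}TQ=T_1+T_2\,\big\},$$

where $Q$ ranges over the positive diagonal matrices and $T_1,T_2$ over all splittings.

LEMMA 2.1.

(i) *$[\,\cdot\,]$ is a seminorm that vanishes on constant sequences. For scalar sequences, $[u]\le V_0(u)=\sum_k|u_k-u_{k-1}|$ and $V_c(u+v)\le V_c(u)+V_0(v)$.*

(ii) *If $\tau$ is a nondecreasing map of indices, then $V_c(u\circ\tau)\le V_c(u)$, and hence $[u\circ\tau]\le[u]$.*

(iii) *For $j\le k\le l$ we have $[x]_{j,k}^2+[x]_{k,l}^2\le[x]_{j,l}^2$ and $\|x_l-x_k\|\le[x]_{k,l}$, with equality in the latter if $l=k+1$.*

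(iv) *$\nu(T)\le\min\{\rho(|T|),\varphi_\infty(T)\}$.*

*Proof.* The function $V_c(u)$ is convex in $u$, and $V_c(\lambda u)=|\lambda|V_{c/|\lambda|}(u)$. So $[u]^2$ is convex and homogeneous of degree two, and its square root is a seminorm. Notice that

$$a^2=2\int_0^\infty(a-c)_+\,dc\qquad(a\ge0). \tag{2.2}$$

Since $V_c(u)\le(V_0(u)-c)_+$, we get $[u]\le V_0(u)$. The rest of (i) is immediate.

A family of intervals for $u\circ\tau$ gives one for $u$ after collapsed intervals are dropped, which proves (ii). Families in adjacent ranges of indices can be joined, which with (2.2) proves (iii).

For (iv), take a positive matrix $P\ge|T|$ with right and left Perron vectors $\xi$ and $\eta$, and let $Q=\operatorname{diag}(\sqrt{\xi_i/\eta_i})$. The positive vector $(\sqrt{\xi_i\eta_i})$ is both a right and a left eigenvector of $Q^{-1}PQ$. Hence $\||Q^{-1}TQ|\|\le\|Q^{-1}PQ\|=\rho(P)$. Take $T_2=0$ and let $P\to|T|$ to get the first bound. The second follows with $Q=I$ and $T_1=0$. ∎

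LEMMA 2.2. *Suppose that the scalars $u_m,v_m$ satisfy $v_{m+1}=(1-\omega_m)v_m+\omega_mu_m$ for $k\le m<l$, where $0\le\omega_m\le\bar\omega$. Then*

$$[v]_{k,l}\le q[u]_{k,l}+q|v_k-u_k|, \tag{2.3}$$

$$|v_l-u_l|\le\exp\Big(-\frac1q\sum_{m=k}^{l-1}\omega_m\Big)|v_k-u_k|+2q[u]_{k,l}. \tag{2.4}$$

*Proof.* Subtracting $u_k$ from both sequences, we may assume $u_k=0$. Write $v_m=p_mv_k+v_m^0$, where $p_m=\prod_{k\le j<m}(1-\omega_j)$ and $v^0$ is the solution with $v^0_k=0$.

We claim that $[v^0]\le q[u]$. The sequence $v^0$ is affine in each $\omega_m$ separately, so by convexity it suffices to consider $\omega_m\in\{0,\bar\omega\}$. Let $\tau_j(m)$ be the $(j+1)$th largest index in $[k,m)$ whose parameter is nonzero, or $k$ if there is no such index. Each $\tau_j$ is nondecreasing, and

$$v^0=\sum_{j\ge0}\bar\omega(1-\bar\omega)^j\,u\circ\tau_j .$$

Since $\sum_j\bar\omega(\bar\omega-1)^j=q$, the claim follows from Lemma 2.1.

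Next, $\omega_m\le q(1-|1-\omega_m|)$. Therefore

$$[p]\le\sum_m\omega_m|p_m|\le q\sum_m(|p_m|-|p_{m+1}|)\le q,\qquad |p_l|\le\exp\Big(-\frac1q\sum_m\omega_m\Big).$$

The first inequality gives (2.3). The second gives (2.4), because $|v^0_l|\le q[u]$ and $|u_l|\le[u]$. ∎

THEOREM 2.1. *Suppose that $\nu(T)<1$ and that (2.1) holds with*

$$\bar\omega<\frac{2}{1+\nu(T)} .$$

*Then (1.1) converges. In particular, (1.1) converges if (2.1) holds and $q\varphi_\infty(T)<1$.*

*Proof.* The hypothesis says that $q\nu(T)<1$. Choose $Q,T_1,T_2$ so that $\alpha=\||T_1|\|+\varphi_\infty(T_2)$ satisfies $q\alpha<1$. Since $Q$ commutes with every $\Omega_m$, we may assume $Q=I$.

The triangle inequality in each component gives $[T_1x]\le\||T_1|\|\,[x]$. Combining this with the Basic Lemma, we have

$$[Tx]\le\alpha[x] \tag{2.5}$$

for all finite sequences $x$. Sequences of two terms show that $\|T\|\le\alpha<1$, so $I-T$ is nonsingular.

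Let $y^{(m)}=Tx^{(m)}+g$ and $d^{(m)}=x^{(m)}-y^{(m)}$. Apply (2.3) to each component and use Minkowski's inequality:

$$[x]_{0,l}\le q[y]_{0,l}+q\|d^{(0)}\|\le q\alpha[x]_{0,l}+q\|d^{(0)}\| .$$

Thus $[x]_{0,l}\le q\|d^{(0)}\|/(1-q\alpha)$ for all $l$. By Lemma 2.1(iii), the squared increments along every subsequence have a finite sum, so $x^{(m)}$ is a Cauchy sequence.

Let $d$ be the limit of $d^{(m)}$. We have $x_i^{(m+1)}-x_i^{(m)}=-\omega_i^{(m)}d_i^{(m)}$. If $d_i\ne0$, then (2.1) gives $\operatorname{Re}(\bar d_ix_i^{(m)})\to-\infty$, which is impossible. Hence $d=0$, and the limit solves the system. ∎

REMARK. By Lemma 2.1(iv), Theorem 2.1 contains the convergence statement of [1, Theorem 2.1]. For a constant $\Omega>0$ a simpler argument needs only $q\|T\|<1$. Indeed, an eigenvalue $\lambda$ with $|\lambda|\ge1$ would give $v=\operatorname{diag}(\omega_i/(\lambda-1+\omega_i))Tv$ with $v\neq0$, and the diagonal factor has norm at most $q$. The content of Theorem 2.1 therefore lies in the variation of $\Omega_m$.

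EXAMPLE 2.1. For $r$ a power of two, define

$$C_1=(0),\qquad C_{2r}=\begin{pmatrix}C_r&C_r+I\\ C_r-I&-C_r\end{pmatrix}.$$

By induction, $C_r$ is skew-symmetric, its off-diagonal entries are $\pm1$, and $C_r^2=-(r-1)I$. Let $J$ be the matrix of any order $k$ with all entries $1/k$, and let $T=t(r-1)^{-1/2}C_r\otimes J$. Then $T$ has zero diagonal and $r$ nonzero singular values, all equal to $t$. Hence

$$\rho(|T|)=t\sqrt{r-1},\qquad \nu(T)\le\frac{2t}{\pi}(H_r+4\ln H_r+47).$$

For $r=2^{20}$ and $t=1/50$ we have $\rho(|T|)>20$ and $\nu(T)<0.92$, however large $n=rk$ is. For $t=1/\ln r$ and $r\to\infty$, the bound on $\nu(T)$ tends to $2/\pi$ while $\rho(|T|)\to\infty$.

We now consider sequences for which, with some positive integer $W$,

$$\sum_{m=k}^{k+W-1}\omega_i^{(m)}\ge1\qquad\forall i,k. \tag{2.6}$$

This holds if $\Omega_m\ge W^{-1}I$, or if every component is fully relaxed at least once in any $W$ consecutive steps.

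THEOREM 2.2. *Suppose that (2.1) and (2.6) hold, that $T\ne0$, and that*

$$\theta:=\frac{2q}{\pi}\Big(M_W(T)+401\,s_1\ln\frac{2qM_W(T)}{s_1}\Big)<1 .$$

*Then (1.1) converges. Moreover, the solution $x^*$ satisfies $\|x^{(m)}-x^*\|\le C\eta^m\|x^{(0)}-x^*\|$, where $C$ and $\eta<1$ depend only on $W$, $q$, and $\theta$.*

*Proof.* Put

$$t=M_W/s_1,\quad \lambda=\ln(2qt),\quad K=\lceil qt\rceil^2,\quad N_0=\lceil q\rceil W,\quad N=KN_0 .$$

Then $1\le t\le H_W$, $\ln2\le\lambda\le qt$, and $N/W\le(2qt)^3$. Thus $M_N/s_1\le t+3\lambda\le4qt$, and

$$\varphi_N(T)\le\frac{2s_1}{\pi}(t+3\lambda+8\lambda+47)\le\frac{2s_1}\pi(t+79\lambda).$$

Consequently

$$q\Big(1+\frac{4q}{\sqrt K}\Big)\varphi_N(T)\le q\Big(1+\frac4t\Big)\frac{2s_1}\pi(t+79\lambda)\le\theta . \tag{2.7}$$

Define $y^{(m)}$ and $d^{(m)}$ as in the proof of Theorem 2.1. Fix $l$ and discard all indices outside $[0,l]$. Put

$$A_k(x)^2=\sum_{m\in\mathbb Z}[x]_{m,m+k}^2,\qquad \Delta^2=\sum_{m=0}^l\|d^{(m)}\|^2 .$$

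Lemma 2.1(iii) gives $A_{N_0}(y)\le K^{-1/2}A_N(y)$. Each term of $A_N$ involves at most $N$ steps, so the Basic Lemma gives $A_N(y)\le\varphi_N(T)A_N(x)$.

By (2.6), the exponential in (2.4) is less than $1/2$ over $N_0$ steps. Hence

$$\|d^{(m)}\|\le 2q[y]_{m-N_0,m}+\begin{cases}\frac12\|d^{(m-N_0)}\|,&m\ge N_0,\\[2pt] \|d^{(0)}\|,&m<N_0.\end{cases}$$

Taking the Euclidean norm over $m$, we obtain

$$\Delta\le2\sqrt{N_0}\,\|d^{(0)}\|+4qK^{-1/2}A_N(y). \tag{2.8}$$

Now apply (2.3) on each range $[m,m+N]\cap[0,l]$. At most $N$ nonempty ranges have $m<0$, and these start at $0$. With (2.7) and (2.8),

$$A_N(x)\le qA_N(y)+q\big(\Delta+\sqrt N\|d^{(0)}\|\big)\le\theta A_N(x)+3q\sqrt N\,\|d^{(0)}\| .$$

This and (2.8) give $\Delta^2\le C'\|d^{(0)}\|^2$, where $C'>1$ depends only on $W,q,\theta$.

The same argument applies from any starting index $k$. So $R_k=\sum_{m\ge k}\|d^{(m)}\|^2$ satisfies $R_k\le C'\|d^{(k)}\|^2$, and hence $R_{k+1}\le(1-1/C')R_k$. Finally, $\|T\|\le\theta<1$ and $d^{(m)}=(I-T)(x^{(m)}-x^*)$, which proves the theorem. ∎

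The next theorem shows that the leading terms in Theorems 2.1 and 2.2 cannot be improved. Matrices of circulant type are the familiar extremal examples for triangular truncation [16], and we adapt them to prescribed singular values.

THEOREM 2.3. *Let $s_1\ge\dots\ge s_n\ge0$, let $1\le W\le\infty$, and put $N=\min(n,W)$. Suppose that*

$$\frac{2q}{\pi}\sum_{k=2}^N\frac{s_k}k\ge1 .$$

*Then there exist a normal matrix $T$ with these singular values and a periodic sequence $\Omega_m$ for which (1.1) does not converge. The sequence satisfies (2.1), and also (2.6) if $W<\infty$. If $N$ is even and $s_{2k-1}=s_{2k}$ for $2k\le N$, then $T$ can be taken real.*

*Proof.* Let $p_1,\dots,p_N$ be the first $N$ terms of $1,-1,3,-3,\dots$. They are distinct modulo $2N$, and $|p_k|\le k$. For $j\in\mathbb Z$ put

$$t_j=\frac{\mathrm i}{N}\sum_{k=1}^N(\operatorname{sign}p_k)\,s_k\,e^{-\mathrm i\pi p_kj/N},$$

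so that $t_{j+N}=-t_j$. The vectors $(e^{-\mathrm i\pi p_kj/N})_{0\le j<N}$ are orthogonal. Hence $T_0=(t_{j-l})_{0\le j,l<N}$ is normal, with singular values $s_1,\dots,s_N$.

Let $f(\zeta)=\sum_{j=1}^Nt_j\zeta^j$. Sum the geometric series and use $\cot\vartheta\ge1/\vartheta-2/\pi$ for $0<\vartheta\le\pi/2$:

$$\operatorname{Re}f(1)=\frac1N\sum_{k=1}^Ns_k\cot\frac{\pi|p_k|}{2N}\ge\frac2\pi\Big(\sum_{k=1}^N\frac{s_k}k-s_1\Big)\ge\frac1q .$$

Thus $\bar\omega|f(1)|\ge2-\bar\omega$, while $f(0)=0$. By continuity, some $\zeta\in(0,1]$ satisfies $\bar\omega|f(\zeta)|=1-(\bar\omega-1)\zeta^N$. Multiplying all $t_j$ by a number of modulus one, we may assume that

$$\bar\omega f(\zeta)+(\bar\omega-1)\zeta^N=1. \tag{2.9}$$

Take $g=0$, and at step $m$ relax only the component with index $m\bmod N$, using the parameter $\bar\omega$. Put $\xi_k=(-1)^{\lfloor k/N\rfloor}\zeta^{-k}$. Suppose that before step $m$ the component with index $(m-j)\bmod N$ equals $\xi_{m-j}$ for $1\le j\le N$. We arrange this for $m=0$ by the choice of $x^{(0)}$.

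The component to be relaxed then equals $-\zeta^N\xi_m$. Since $t_{j+N}=-t_j$, the same component of $T_0x^{(m)}$ equals $f(\zeta)\xi_m$. By (2.9) the new value is $\xi_m$, so the supposition holds for all $m$. Each component alternates in sign from sweep to sweep and has modulus at least one. Hence the iterates do not converge.

To finish, take $T=T_0\oplus\operatorname{diag}(s_{N+1},\dots,s_n)$ and relax the additional components at every step. If the singular values are paired as stated, the $t_j$ are real and the factor of modulus one is $\pm1$. ∎

COROLLARY 2.3.1. *Let $\bar\omega=1$. In each case below, let $\tau$ be the supremum of the numbers $t$ for which the stated condition ensures convergence of (1.1) for all orders $n$ and all sequences satisfying (2.1).*

(i) *For the condition $\|T\|<t$ on matrices of rank at most $r$,*
$$1/\tau=(2/\pi)\ln r+O(\ln\ln r)\qquad(r\to\infty).$$

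(ii) *For the condition $\|T\|<t$, with the sequences restricted by (2.6),*
$$1/\tau=(2/\pi)\ln W+O(\ln\ln W)\qquad(W\to\infty).$$

(iii) *For the condition $(\sum_ks_k^p)^{1/p}<t$,*
$$1/\tau=(2/\pi)\,p+O(\ln p)\qquad(p\to\infty).$$

*Proof.* For (i) and (ii), use $M_\infty\le H_rs_1$ in Theorem 2.1 and $M_W\le H_Ws_1$ in Theorem 2.2. For the opposite bounds, use $r$ or $W$ equal singular values in Theorem 2.3.

For (iii), let $\sigma=(\sum_k s_k^p)^{1/p}$ and $p'=p/(p-1)$, and notice that $p-1\le\sum_{k\ge1}k^{-p'}\le p$. Hölder's inequality gives $M_\infty\le p\sigma$, so $\varphi_\infty(T)\le(2/\pi)(p+4\ln p+47)\sigma$. Conversely, take $s_k$ proportional to $k^{-1/(p-1)}$. As $n\to\infty$, the ratio $M_\infty/\sigma$ tends to a limit of at least $(p-1)^{1/p'}\ge p-1-\ln p$. Since $s_1\le\sigma$, Theorem 2.3 applies. ∎

REMARK. Theorem 2.3 concerns the worst matrix with given singular values; it is not a necessary condition for each individual $T$. A gap of order $s_1\ln(2M/s_1)$, for fixed $q$, remains between the sufficient conditions and the converse. The constants $47$ and $401$ have not been optimized.

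## 3. CONVERGENCE OF THE GJ AND GAOR METHODS

Throughout this section $A=D-B$, where $D$ is a nonsingular diagonal matrix. For the system $Ax=b$ we put $T=D^{-1}B$ and $g=D^{-1}b$.

Choose an ordering of the indices for each $m$. Let $L_m$ consist of the entries $t_{ij}$ for which $j$ precedes $i$ in that ordering, with zeros elsewhere. For real diagonal matrices $\Omega_m$ and $\Gamma_m=\operatorname{diag}(\gamma_i^{(m)})$ consider

$$x^{(m+1)}=x^{(m)}+\Omega_m\big(Tx^{(m)}+g-x^{(m)}\big)+\Gamma_mL_m\big(x^{(m+1)}-x^{(m)}\big). \tag{3.1}$$

When $\Gamma_m=0$ this is the GJ method with variable parameters. Now let $E_A$ be the strictly lower triangular part of $-A$. For the natural ordering, $\Gamma_m=\gamma I$, and $\Omega_m=\omega I$, the scheme is the GAOR method with iteration matrix

$$L_{\gamma\omega}(D,E_A)=I-\omega(D-\gamma E_A)^{-1}A .$$

THEOREM 3.1. *Suppose that (2.1) holds and that, for some $\beta\ge1$,*

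$$|2\Gamma_m-\Omega_m|\le\beta\,\Omega_m\quad\forall m,\qquad q\beta\,\nu(T)<1 .$$

*Then (3.1) converges for every sequence of orderings.*

*Proof.* As in the proof of Theorem 2.1, we may assume (2.5) with $q\beta\alpha<1$. Refine the sequence $x^{(0)},\dots,x^{(l)}$ by replacing the components of $x^{(m)}$ with those of $x^{(m+1)}$ one at a time, in the $m$th ordering. Call the refined sequence $\hat x$, and put $\hat y=T\hat x+g$. Each component of $\hat x$ is the corresponding component of $x$ with some terms repeated. So $[\hat x]=[x]_{0,l}$, and $[\hat y]\le\alpha[x]_{0,l}$.

Fix $i$. Let $\sigma(m)=mn$ be the index of $x^{(m)}$ in $\hat x$. Let $\sigma'(m)\in[mn,(m+1)n)$ be the index just before component $i$ is replaced. Then (3.1) reads

$$x_i^{(m+1)}=(1-\omega_i^{(m)})x_i^{(m)}+\omega_i^{(m)}u_i^{(m)},\qquad u_i^{(m)}=(1-\vartheta_m)\hat y_i^{(\sigma(m))}+\vartheta_m\hat y_i^{(\sigma'(m))}.$$

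Here $\vartheta_m=\gamma_i^{(m)}/\omega_i^{(m)}$, with $\vartheta_m=0$ if $\omega_i^{(m)}=0$. Thus $|2\vartheta_m-1|\le\beta$.

We claim that $[u_i]_{0,l-1}\le\beta[\hat y_i]$. By convexity it suffices to consider $\vartheta_m=(1\pm\beta)/2$. In that case

$$u_i=\frac{\beta+1}2\,\hat y_i\circ\tau-\frac{\beta-1}2\,\hat y_i\circ\tau',\qquad\{\tau(m),\tau'(m)\}=\{\sigma(m),\sigma'(m)\}.$$

Both $\tau$ and $\tau'$ are nondecreasing, so the claim follows from Lemma 2.1.

Apply (2.3), repeating the last term of $u_i$. We get

$$[x]_{0,l}\le q\beta\alpha[x]_{0,l}+q\|x^{(0)}-u^{(0)}\| .$$

As before, $x^{(m)}$ has a limit $x^*$. The $\vartheta_m$ are bounded, so $u^{(m)}\to Tx^*+g$. The divergence of the sums in (2.1) then forces $x^*=Tx^*+g$. ∎

COROLLARY 3.1.1. *Suppose that $\nu=\nu(D^{-1}B)$ satisfies $0<\nu<1$. Then $\rho(L_{\gamma\omega}(D,E_A))<1$ for $(\gamma,\omega)$ in the open hexagon with vertices*

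$$\Big(-\frac{1-\nu}{2\nu},0\Big),\ \Big(-\frac{1-\nu}{2\nu},1\Big),\ \Big(0,\frac2{1+\nu}\Big),\ \Big(\frac2{1+\nu},\frac2{1+\nu}\Big),\ \Big(\frac{1+\nu}{2\nu},1\Big),\ \Big(\frac{1+\nu}{2\nu},0\Big).$$

*Proof.* For $\omega\ge1$ the hexagon is given by $\nu\max(\omega,|2\gamma-\omega|)<2-\omega$. This is the hypothesis of Theorem 3.1 with $\bar\omega=\omega$ and $\beta=\max(1,|2\gamma-\omega|/\omega)$. For $0<\omega<1$, use $L_{\gamma\omega}=(1-\omega)I+\omega L_{\gamma1}$. ∎

REMARK. Basic Theorem B of [1] has the same hexagon with $\rho(|D^{-1}B|)$ in place of $\nu$. The present region contains it, and Example 2.1 shows that $A$ need not be an H-matrix. However, [1] also admits nontriangular splittings, which are not treated here. There is no conflict with [1, Theorem 3.7], which characterizes H-matrices by convergence for all equimodular matrices, because $\nu$ depends on the signs of the entries.

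For $\beta=1$, the leading term in the condition $q\varphi_\infty(T)<1$ is sharp for (3.1) as well. Indeed, the sequence in Theorem 2.3 with $W=\infty$ gives (3.1) with $\Gamma_m=\Omega_m=\bar\omega I$. We make no such claim for $\beta>1$.

## APPENDIX

We prove the Basic Lemma by duality. First we estimate a bilinear form on sequences whose oscillations lie in a bounded range of sizes, and then we average over the ranges.

LEMMA A.1. *For scalars $u_0,\dots,u_N$ there exist scalars $z_0,\dots,z_{N+1}$ with $z_0=z_{N+1}=0$ such that*

$$\sum_{k=1}^N(u_k-u_{k-1})\bar z_k=[u]^2,\qquad[z]\le2[u].$$

*Proof.* As a function of $c$, $V_c(u)$ is the maximum of finitely many affine functions. For $c>0$ choose a maximizing family, piecewise constant in $c$, and let $m(c)$ be its number of intervals. Then $m(c)=-dV_c/dc$ with finitely many exceptions, and $m(c)=0$ for large $c$. The increment over each chosen interval has modulus at least $c$.

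Put $\epsilon_k(c)=(u_{b_j}-u_{a_j})/|u_{b_j}-u_{a_j}|$ if $a_j<k\le b_j$, and $\epsilon_k(c)=0$ otherwise. Let $z=\int_0^\infty\epsilon(c)\,dc$. Integration by parts gives

$$\sum_k(u_k-u_{k-1})\bar z_k=\int_0^\infty\big(V_c(u)+c\,m(c)\big)\,dc=[u]^2 .$$

The sequence $z'=\int_{c/2}^\infty\epsilon(c')\,dc'$ differs from $z$ by at most $c/2$ in each term. Hence

$$V_c(z)\le V_0(z')\le\int_{c/2}^\infty2m(c')\,dc'=2V_{c/2}(u).$$

Integration over $c$ gives $[z]^2\le4[u]^2$. ∎

Until the last step of the proof, let $T$ be a partial isometry of rank $r\ge1$. Its zero rows and columns may be deleted. With $e_j$ the coordinate vectors, the weights

$$\mu_j=\|Te_j\|^2/r,\qquad \mu_i'=\|T^*e_i\|^2/r$$

are positive and each set has sum one. Divide the coordinates of the domain by $\sqrt{\mu_j}$ and those of the range by $\sqrt{\mu_i'}$. Then $T$ becomes a partial isometry from $L^2(\mu)$ to $L^2(\mu')$.

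From now on $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$ are the norms of these probability spaces, and $V_c$ and $[\,\cdot\,]^2$ are summed over the components with the same weights. The value of $[\,\cdot\,]$ is unchanged by this substitution. The triangle inequality over the columns gives

$$\|T\xi\|_2\le\sqrt r\,\|\xi\|_1,\qquad\|T^*\xi\|_2\le\sqrt r\,\|\xi\|_1 . \tag{A.1}$$

For $x=(x_0,\dots,x_N)$ and $z=(z_0,\dots,z_{N+1})$ with $z_0=z_{N+1}=0$, put

$$S(x,z)=\sum_{k=1}^N\langle T(x_k-x_{k-1}),z_k\rangle=\sum_{k=0}^N\langle x_k,T^*(z_k-z_{k+1})\rangle .$$

Writing $\|x\|_\infty=\max_k\|x_k\|_\infty$, we have from (A.1)

$$|S(x,z)|\le\sqrt r\,V_0(x)\|z\|_\infty,\qquad|S(x,z)|\le\sqrt r\,\|x\|_\infty V_0(z). \tag{A.2}$$

LEMMA A.2. *Suppose that $\|x\|_\infty,\|z\|_\infty\le R$, that $a>0$, and that $\Lambda=\ln(rR^2/a^2)\ge1$. Then*

$$|S(x,z)|\le\frac{\ln r+2\ln\Lambda+26}{2\pi}\big([x]^2+[z]^2\big)+\frac a\pi\big(V_0(x)+V_0(z)\big).$$

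*Proof.* Let $E=[x]^2+[z]^2$, which we may assume positive.

*Step 1: passage to paths.* Perform the moves

$$z_0\to z_1,\quad x_0\to x_1,\quad z_1\to z_2,\quad\dots,\quad x_{N-1}\to x_N,\quad z_N\to z_{N+1}$$

in this order. For $f=x$ or $z$, the move $f_{k-1}\to f_k$ is made at constant velocity in time $[f]_{0,k}^2-[f]_{0,k-1}^2$, while the other sequence stays fixed. By Lemma 2.1(iii), a move of zero duration has zero length. We obtain polygonal paths $x(t)$ and $z(t)$ on $[0,E]$. With $X=Tx$ and $Z=TT^*z$ we have

$$S(x,z)=\int_0^E\langle X'(t),Z(t)\rangle\,dt .$$

For $0<\eta<1$, let $\tau_\eta(t)$ round $t$ down or up to an adjacent breakpoint, according as its relative position between the two breakpoints is less than $\eta$ or not. Each $\tau_\eta$ is nondecreasing, and

$$t=\int_0^1\tau_\eta(t)\,d\eta,\qquad f(t)=\int_0^1f(\tau_\eta(t))\,d\eta .$$

Lemma 2.1(iii) gives $\|f(t)-f(s)\|_2^2\le t-s$ at breakpoints $s<t$. By convexity this holds for all $s<t$. Likewise, the increments $\Delta$ of the path over any nonoverlapping intervals satisfy $\sum\|(|\Delta|-c)_+\|_1\le V_c(f)$.

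Write $\Delta=f(t+h)-f(t)$, where $0<h<E$. Averaging over the translates of a grid of mesh $h$, we obtain

$$\|\Delta\|_2\le\sqrt h,\qquad\frac1h\int_0^{E-h}\|(|\Delta|-c)_+\|_1\,dt\le V_c(f). \tag{A.3}$$

*Step 2: increments of length $h$.* Let $P=T$ if $f=x$, and $P=TT^*$ if $f=z$. In both cases $\|P\xi\|_2\le\min(\|\xi\|_2,\sqrt r\|\xi\|_1)$. Put

$$G(h)=\frac1h\int_0^{E-h}\|P\Delta\|_2^2\,dt,\qquad J(f)=\int_0^EG(h)\,\frac{dh}h .$$

From (A.3) and $\|\Delta\|_2\le2R$ we have

$$G(h)\le\sqrt{rh}\,V_0(f),\qquad G(h)\le4R^2E/h .$$

So the ranges $h<a^2/r$ and $h>R^2$ contribute at most $2aV_0(f)$ and $4E$ to $J(f)$, respectively.

For the remaining $h$, put $c_1=\sqrt h/\Lambda$ and $c_2=\sqrt{rh}$. Split $\Delta=\Delta'+\Delta''$ componentwise, with $|\Delta'|=\min(|\Delta|,c_2)$ and $|\Delta''|=(|\Delta|-c_2)_+$. Then

$$\|P\Delta\|_2^2\le\|P\Delta'\|_2^2+2\sqrt h\,\|P\Delta''\|_2\le\|\Delta'\|_2^2+2c_2\|\Delta''\|_1 .$$

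By (2.2) and $\|\Delta\|_1\le\sqrt h$,

$$\|\Delta'\|_2^2\le2\int_0^{c_2}\|(|\Delta|-c)_+\|_1\,dc\le2c_1\sqrt h+2\int_{c_1}^{c_2}\|(|\Delta|-c)_+\|_1\,dc .$$

With (A.3) this gives

$$G(h)\le\frac{2E}\Lambda+2\int_{c_1}^{c_2}V_c(f)\,dc+2c_2V_{c_2}(f).$$

Integrate against $dh/h$ over $[a^2/r,R^2]$, which has measure $\Lambda$. The first term gives $2E$. A fixed $c$ lies in $[c_1,c_2]$ only for $c^2/r\le h\le\Lambda^2c^2$, so the second gives at most $\ln(r\Lambda^2)[f]^2$. The third gives at most $2[f]^2$. Altogether,

$$J(f)\le(\ln r+2\ln\Lambda+2)[f]^2+6E+2aV_0(f). \tag{A.4}$$

*Step 3: Fourier series.* Extend $x$ evenly and $z$ oddly, with period $2E$. Both extensions are continuous, since $z(0)=z(E)=0$. For $F=X$ or $Z$ let

$$\mathcal D(F)=\int_0^\infty\!\!\int_0^{2E}\frac{\|F(t+h)-F(t)\|_2^2}{h^2}\,dt\,dh .$$

The intervals $(t,t+h)$ that contain no multiple of $E$ contribute $2J(f)$. Consider the others. If $h\le E$, they correspond to a set of $t$ of measure $2h$, and the squared increment is at most $2h$. If $h>E$, the measure is $2E$ and the squared increment is at most $4E$. Hence

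$$\mathcal D(F)\le2J(f)+12E. \tag{A.5}$$

Let $\hat F_k$ be the Fourier coefficients of $F$ at the frequencies $\xi_k=\pi k/E$. Parseval's identity and $\int_0^\infty|e^{\mathrm i\xi h}-1|^2h^{-2}dh=\pi|\xi|$ give

$$\mathcal D(F)=2\pi E\sum_k|\xi_k|\,\|\hat F_k\|_2^2 .$$

Since $\langle X',Z\rangle$ is even,

$$2|S(x,z)|=\Big|\int_0^{2E}\langle X',Z\rangle\,dt\Big|\le2E\sum_k|\xi_k|\,\|\hat X_k\|_2\|\hat Z_k\|_2\le\frac{\mathcal D(X)+\mathcal D(Z)}{2\pi}.$$

Substituting (A.4) and (A.5) proves the lemma. ∎

For a scalar sequence with $u_0=0$ and for $a>0$, define $u^a$ by $u^a_0=0$ and

$$u^a_k=\begin{cases}u_k,&|u_k-u^a_{k-1}|\ge a,\\ u^a_{k-1},&\text{otherwise.}\end{cases}$$

Apply this to each component of a vector sequence. For the sequences $z$ above, reset the last term of $z^a$ to zero. Then $u^a=u$ for small $a$, and $u^a=0$ for large $a$. For $a<b$ put $u^{a,b}=u^a-u^b$.

LEMMA A.3. *We have $\|u-u^a\|_\infty\le a$ and $\|u^{a,b}\|_\infty\le2b$. If $a<b$ are fixed positive multiples of $\delta$, then*

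$$\int_0^\infty bV_0(u^b)\frac{d\delta}\delta\le4[u]^2,\qquad\int_0^\infty aV_0(u^{a,b})\frac{d\delta}\delta\le8[u]^2,$$

$$\int_0^\infty[u^{a,b}]^2\frac{d\delta}\delta\le\Big(\ln\frac ba+50\Big)[u]^2 .$$

*Proof.* The first two inequalities follow from the definition. Each component of $u^a$ has the form $u\circ\tau$ with $\tau$ nondecreasing, so $V_c(u^a)\le V_c(u)$.

Apart from a reset last term, the nonzero steps of a component of $u^a$ have modulus at least $a$. So their total length is at most $2V_{a/2}(u)$. The reset at most doubles this length. Hence

$$V_0(u^a)\le4V_{a/2}(u),\qquad V_0(u^{a,b})\le8V_{a/2}(u).$$

Also $V_c(u^{a,b})\le V_c(u)+4V_{b/2}(u)$, and $V_c(u^{a,b})=0$ for $c\ge4b$. Splitting the integral over $c$ at $a$, we get

$$[u^{a,b}]^2\le16aV_{a/2}(u)+32bV_{b/2}(u)+2\int_a^{4b}V_c(u)\,dc .$$

Now integrate against $d\delta/\delta$. We have $\int_0^\infty aV_{a/2}(u)\,d\delta/\delta=[u]^2$, and likewise with $b$. The last term gives $\ln(4b/a)[u]^2$, and $48+\ln4<50$. ∎

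*Proof of the Basic Lemma.* We may assume $x_0=0$. First let $T$ be a partial isometry of rank $r$, as above. Put $\ell=\ln r+50$ and $L=\ell^2$. For $\delta>0$ put

$$w=z^{\delta,\,e^L\delta},\qquad a=\delta/\sqrt r,\qquad b=\sqrt r\,e^L\delta .$$

Since $z^\delta=z$ for small $\delta$ and $z^\delta=0$ for large $\delta$, we have $\int_0^\infty w\,d\delta/\delta=Lz$. Therefore

$$L\,S(x,z)=\int_0^\infty\big\{S(x^{a,b},w)+S(x-x^a,w)+S(x^b,w)\big\}\frac{d\delta}\delta .$$

By (A.2), the last two terms have moduli at most $\delta V_0(w)$ and $2bV_0(x^b)$. By Lemma A.3, together they contribute at most $8([x]^2+[z]^2)$.

To the first term apply Lemma A.2 with $R=2b$. Then $\Lambda=2L+3\ln r+\ln4\le3L$, and so

$$\kappa:=\ln r+2\ln\Lambda+26\le\ln r+4\ln\ell+28.2\le2\ell .$$

Integrate with the help of Lemma A.3, noticing that $\ln(b/a)+50=L+\ell$ and $a\le\delta$. We obtain

$$|S(x,z)|\le\Big\{\frac\kappa{2\pi}\Big(1+\frac1\ell\Big)+\frac{11}{\ell^2}\Big\}\big([x]^2+[z]^2\big)\le\frac{\ln r+4\ln\ell+31}{2\pi}\big([x]^2+[z]^2\big).$$

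Replacing $(x,z)$ by $(\lambda x,z/\lambda)$ and minimizing over $\lambda>0$, we may replace $[x]^2+[z]^2$ by $2[x][z]$.

Apply Lemma A.1 to each component of $Tx$. This gives $z$ with $S(x,z)=[Tx]^2$ and $[z]\le2[Tx]$. Since $\ln r\le H_r$ and $\ell\le51H_r$, it follows that

$$[Tx]\le\frac2\pi(\ln r+4\ln\ell+31)[x]\le\frac2\pi(H_r+4\ln H_r+47)[x]. \tag{A.6}$$

Now return to the original coordinates, and let $T\ne0$ be arbitrary. The singular value decomposition gives

$$T=\sum_{r=1}^n(s_r-s_{r+1})T^{(r)},$$

where $T^{(r)}$ is a partial isometry of rank $r$. The numbers $\lambda_r=(s_r-s_{r+1})/s_1$ are nonnegative, have sum one, and satisfy $\sum_r\lambda_rH_r=M_\infty(T)/s_1$. The triangle inequality, (A.6), and the concavity of the logarithm give $[Tx]\le\varphi_\infty(T)[x]$.

Finally, let $\Pi$ be the orthogonal projection onto the span of $x_1,\dots,x_N$. Then $Tx=T\Pi x$, the rank of $T\Pi$ is at most $N$, and $s_k(T\Pi)\le s_k(T)$ for all $k$. Hence

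$$[Tx]\le\varphi_\infty(T\Pi)[x]\le\varphi_N(T)[x].\qquad∎$$
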